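# Decentralized Restless Bandit without a Shared Index Set or Collision Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized bandits in which each of $M$ players indexes the arms privately. The players have distinct ranks and a common clock. Each sees the state of the arm it plays, and none observes collisions, in which all reward is lost. For two players on two identical i.i.d. arms with a known non-degenerate finite law of mean $\mu$, the optimal regret is $(2\mu/H)\ln t+O(\ln\ln t)$, where $H$ is the largest order-2 Rényi entropy of a bit computed from one reward. If $m$ of the $M$ best i.i.d. arms are identical and the $M$ best are separated from the rest, every policy has regret $\Omega(m^2\ln t)$, even under a known model. For $m=M$ this order is attained when the indexings differ by rotations. For arbitrary indexings and unknown restless Markovian arms, we construct a policy whose regret is logarithmic and free of the gaps among the $M$ best arms. It needs a common random seed, bounds on certain system parameters, and best arms that are non-constant and separated from the rest. Its constant is exponential in $M$.

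## I. Introduction

### A. The Classic and the Restless MAB

In a multi-armed bandit (MAB), a player chooses repeatedly among $N$ arms with unknown reward statistics. Lai and Robbins [3] showed that the regret, which is the loss against an informed player, has optimal order $\ln t$. Anantharam, Varaiya and Walrand [4] treated multiple plays and rested Markovian arms. In a restless MAB, an arm may also change state while it is idle.

### B. Decentralized MAB and the Shared Index Set

In the decentralized problem [5], [6], $M$ players must spread over the $M$ best arms without exchanging messages. Liu, Liu and Zhao [1], [2] obtained logarithmic regret for restless arms. Their policy with pre-agreement uses no collision feedback. Each player ranks the arms from its own observations and then plays them by rank.

Their analysis therefore assumes distinct means, and its constant grows as the inverse square of the smallest gap among the $M+1$ best arms. A footnote in [1] says that the assumption serves only to simplify the presentation, since a shared index set can replace it. We ask what happens when the players have neither distinct means nor a shared index set.

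The task may look impossible. On identical i.i.d. arms, a player's observations say nothing about which arm it holds or where the others are. However, players on the same arm see the same state. Suppose two players on two Bernoulli arms both switch after a 1 and stay after a 0. They meet as soon as exactly one of them sees a 1, and they never part afterwards. At an agreed time the second player steps aside. The players are then very likely to be on different arms, although neither has learned anything about the other. We call this process *alignment*.

### C. Main Results

We show that alignment costs logarithmic regret, and that this cost remains when there is nothing to learn.

1. For two players on two identical i.i.d. arms, we find the exact constant for every non-degenerate finite reward law (Theorem 1).
2. For two known Bernoulli arms at a small distance $\Delta$, the optimal total regret has order $\ln(1/\Delta)$, and we find its constant (Corollary 1).
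3. If $m$ of the best i.i.d. arms are identical, the constant is at least quadratic in $m$. For every $m=M$, the bound is attained exactly for suitable reward laws when the indexings differ by rotations (Theorem 2).
4. With a common seed and non-constant best arms, the regret orders of [1] hold under both of its restless models, for arbitrary indexings and with ties among the best arms (Theorem 3).

All three theorems assume a gap between the $M$th and the $(M+1)$th mean. The lower bounds are proved for i.i.d. arms, which belong to both restless models. For arbitrary indexings we do not determine the dependence on $M$: our bounds are of order $M^2$ and $4^M\mathrm{poly}(M)$.

Most later work lets players affect one another's feedback. Observed collisions allow orthogonalization [7] and communication [8], and with them the centralized constant is attainable [9]. Rewards that are zeroed by collisions can also be used to coordinate [10], [11]. Error exponents for symmetry breaking over such channels are studied in [12].

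The closest results are those of Bubeck and Budzinski [13], Bubeck, Budzinski and Sellke [14], and Liu and Sellke [15], which cover undetectable collisions. They assume common arm labels, and their lower bounds come from uncertainty about the means. Crawford and Haller [16] study coordination without common labels, but with observed outcomes. To our knowledge, no earlier regret bound covers tied arms with private labels and undetectable collisions.

Several of our tools have known origins. Coalescence under common randomness underlies [17], and Benjamini, Schramm and Wilson [18] use it to make sparse readers of a random input agree. The frustrated ring in Appendix A follows the idea of chained Bell inequalities [19]. The induction in Appendix C is an adaptive, weighted form of the tensorization of maximal correlation [20]. The halving recursion in Section III-B resembles those used for canonical forms [21].

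## II. Problem Formulation

There are $N$ arms and $M$ players, with $2\le M\le N$. Arm $j$ has a finite state space in $[0,1]$, and its state $s_j(t)$ is its reward. All players who choose arm $j$ in slot $t$ observe $s_j(t)$, and they observe nothing else. The state then takes one step of an irreducible aperiodic chain $P_j$. Given the past, the steps of different played arms are independent.

As in [1], an idle arm is frozen in the *exogenous* model and moves arbitrarily in the *endogenous* model. Its moves may depend on the past, but not on randomness that is yet to be used.

For the analysis, number the arms so that their stationary means satisfy $\mu_1\ge\dots\ge\mu_N$. Put $\mu_{N+1}=0$, and assume
$$\gamma:=\mu_M-\mu_{M+1}>0 .$$

Player $k$ has an *indexing* $g_k$, which is a permutation of $\{1,\dots,N\}$ unknown to all players. When it selects index $a$, it plays arm $g_k(a)$. A policy $\Phi$ selects the index from $k$, the player's own observations and a random seed. The seed may be common to all players.

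Let $R(t)$ be the total reward by time $t$, where colliding players earn nothing. The regret is
$$r_\Phi(t)=\max_{g_1,\dots,g_M}\Big(t\sum_{j\le M}\mu_j-\mathbb E R(t)\Big).$$
The conflict model in which colliding players share the reward is discussed in Section IV.

The arms are *i.i.d.* if the states $s_j(t)$ are independent with laws $\nu_j$. This is a case of the endogenous model. It also gives the same observations as the exogenous model with initial laws $\nu_j$ and $P_j(s,\cdot)=\nu_j$.

An i.i.d. instance is *$m$-tied* if a set $\mathcal T$ of $m\ge2$ of the $M$ best arms have a common law $\nu$ that is not a point mass. Write $\mu$ for its mean. Let $\tau$ shift $\mathcal T$ cyclically and fix every other arm. The indexings are *rotated* if each $g_k$ is a power of $\tau$. When $N=M=2$, all indexings are rotated.

Our lower bounds hold for the average regret $\bar r_\Phi(t)$ over independent uniform rotations, and the policy may know all the laws. They therefore hold for arbitrary indexings as well. If the rotations were all equal, letting player $k$ select index $k$ would give zero regret.

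Call a slot *perfect* if each of the $M$ best arms has exactly one player. On i.i.d. arms, the regret is the expected sum of the losses in mean reward in the individual slots. An imperfect slot loses at least $\gamma$. A slot with $c$ colliding players loses at least $c\mu_M$, since at most $M-c$ arms pay. If $Q$ is the number of imperfect slots up to time $t$, then
$$\gamma\,\mathbb E Q\le \bar r_\Phi(t). \tag{1}$$

## III. The Alignment Policies

### A. The Pointer Policy

Consider an $M$-tied instance with rotated indexings, and identify the indices $1,\dots,M$ with $\mathbb Z_M$. Let $F$ map rewards to $\mathbb Z_M$. It may be fixed, or drawn afresh from the common seed at each use. Let $\delta\in(0,1)$ satisfy
$$\Pr[F(y)-F(y')=d]\ge\delta\quad\text{for all }d\neq0,$$
where $y,y'$ are independent with law $\nu$.

> **Pointer policy.** Player $k$ keeps a pointer $z_k\in\mathbb Z_M$. Slot $u$ is a *probe* if $(1-\delta)^n\,u\ln(u+2)>1$, where $n$ is the number of earlier probes.
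>
> 1. In a probe, select index $z_k$, observe $y$, and add $F(y)$ to $z_k$.
> 2. In any other slot, select index $z_k+k$.

Pointers to the same arm stay together. Pointers to different arms merge with probability at least $\delta$ in each probe. A slot $u$ that is not a probe is therefore imperfect with probability at most $(M-1)/(u\ln(u+2))$.

These probabilities sum to $O(\ln\ln t)$. There are at most $1+\ln(t\ln(t+2))/(-\ln(1-\delta))$ probes by time $t$, and any slot loses at most $M\mu$. Hence
$$r_\Phi(t)\le\frac{M\mu}{-\ln(1-\delta)}\ln t+O(\ln\ln t). \tag{2}$$

### B. Eliminate the Restriction to Rotations

In the general model, each player keeps a list of $M$ of its indices. Let $J$ be a set of positions in the list, and let $b$ be a positive integer.

> **Scramble$(J)$.** Play the entries at the positions of $J$ in order, for $b$ slots each. Then take from the common seed a fresh function that assigns independent uniform permutations of $J$ to the possible observation sequences. Permute the entries by the permutation assigned to the sequence just observed.
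>
> **Align$(J)$.** If $|J|=1$, do nothing. Otherwise split $J$ in a fixed way into $J_1,J_2$, with $|J_1|=\lfloor |J|/2\rfloor$. Repeat the following round $8\binom{|J|}{|J_1|}$ times: Scramble$(J)$, Align$(J_1)$, Align$(J_2)$.

Only finitely many observation sequences can occur on a given instance. The full policy adds a third type of epoch to a deterministic epoch structure like that of [1].

> **List policy**, with integer parameters $D$ and $b$. Cycle $n=1,2,\dots$ has three epochs.
>
> 1. *Exploration.* Play each index for $D2^n$ consecutive slots. List the $M$ indices with the largest sample means in this epoch.
> 2. *Alignment.* Run Align$(\{1,\dots,M\})$ a total of $2^n$ times.
> 3. *Exploitation.* Player $k$ plays the $k$th entry of its list for $\lceil e^{2^n}\rceil$ slots.

## IV. The Logarithmic Regret of Alignment

For a finite law $\nu$ that is not a point mass, define
$$\theta=\min_S\big(\nu(S)^2+(1-\nu(S))^2\big),\qquad H=-\ln\theta,$$
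where $S$ ranges over sets of rewards.

**Theorem 1.** *Let $M=2$, and consider a 2-tied instance with rotated indexings. Every policy satisfies*
$$r_\Phi(t)\ge\bar r_\Phi(t)\ge\frac{2\mu}{H}\ln t-O(\ln\ln t),$$
*where the implied constant depends only on the instance. A deterministic pointer policy that knows $\nu$ has $r_\Phi(t)\le\frac{2\mu}{H}\ln t+O(\ln\ln t)$.*

*Proof.* See Appendix A.

Thus neither adaptive probing times nor the observations from collision-free slots can improve the constant.

The common state is essential for the upper bound. If colliding players saw independent samples, the joint law of their indices would not depend on the rotations. On average over the rotations, each slot would then be imperfect with probability at least $1/2$.

The cost of alignment also appears when the means are distinct.

**Corollary 1.** *Let $N=M=2$, and let the arms be i.i.d. Bernoulli with known means $\mu+\Delta$ and $\mu$, where $\mu\in(0,1)$ is fixed. As $\Delta\downarrow0$,*
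$$\inf_\Phi\sup_t r_\Phi(t)=(1+o(1))\,\frac{4\mu}{-\ln(\mu^2+(1-\mu)^2)}\,\ln\frac1\Delta .$$

*Proof.* See Appendix B.

**Theorem 2.** *On an $m$-tied instance with rotated indexings, every policy satisfies*
$$\liminf_{t\to\infty}\frac{r_\Phi(t)}{\ln t}\ \ge\ \frac{m\,\mu_M}{\ln\frac m{m-1}}\ \ge\ m(m-1)\mu_M .$$
*Now let $m=M$, with rotated indexings and known $\nu$. If the rewards split into $M$ classes of probability $1/M$, a deterministic pointer policy attains the first bound. For any $\nu$, a pointer policy with a common seed has*
$$\limsup_{t\to\infty}\frac{r_\Phi(t)}{\ln t}\le\frac{M^2\mu}{1-\sum_y\nu(y)^2}.$$

*Proof.* See Appendix C.

For Markovian arms we need two parameters.

- Let $v_j$ solve the Poisson equation $v_j(s)-(P_jv_j)(s)=s-\mu_j$. Let $A\ge1$ bound $\max v_j-\min v_j$ for all $j$.
- Let $b_0$ be such that, on each of the $M$ best arms and from any initial state, no sequence of $b_0$ consecutive states has probability above $1/2$.

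The number $b_0$ exists if each of these arms has at least two states. Indeed, a cycle of deterministic transitions would contradict irreducibility or aperiodicity, so path probabilities decay geometrically.

**Theorem 3.** *Consider either restless model, with arbitrary indexings and a common seed. Assume that $\gamma>0$ and that each of the $M$ best arms has at least two states. If $D\ge8A^2/\gamma^2$ and $b\ge b_0$, the list policy satisfies, for $t\ge3$,*
$$r_\Phi(t)\le4M\big(ND+bM^84^M\big)\ln t+M(A+6MN)\log_2(2\ln t).$$
*If no bounds on $A,\gamma,b_0$ are known, let $f\ge1$ be any nondecreasing unbounded function. Using $D=b=\lceil f(e^{2^{n-1}})\rceil$ in cycle $n$ gives $r_\Phi(t)=O(f(t)\ln t)$.*

*Proof.* See Appendix D.

If colliding players share the reward, all the upper bounds remain valid. A slot with $c$ colliding players then loses at least $c\mu_M/2$, so the same proofs give the lower bounds with a factor $1/2$. With two players, a probe now loses the reward of at most one arm. Theorem 1 and Corollary 1 therefore remain exact, with their constants halved.

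## V. Conclusion

Players who see common arm states can do without a shared index set, even if they never observe a collision. On identical i.i.d. arms they must pay logarithmic regret for this, including under a known model. We found the exact price for two players and, for suitable reward laws under rotations, for any number of players. It remains open whether arbitrary indexings can be aligned at a cost polynomial in $M$.

## Appendix A. Proof of Theorem 1

For the upper bound, let $F$ be the indicator of a set that attains $\theta$. Then $\delta=1-\theta$, and (2) applies.

The lower bound rests on the following inequality.

**Lemma 1.** *Let $y,y'$ be independent with law $\nu$. For all $\{0,1\}$-valued functions $\phi,\psi$,*
$$\Pr[\phi(y)\ne\psi(y')]\ge\theta\Pr[\phi(y)\ne\psi(y)].$$

*Proof.* Let $x,z,c,d$ be the probabilities that $(\phi(y),\psi(y))$ equals $(1,0),(0,1),(1,1),(0,0)$. The left side is
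$$(x+c)(x+d)+(z+c)(z+d)=x+z-2xz+2cd.$$
We may assume $x+z>0$. Since $z\le1-x$, we have $2xz/(x+z)\le2x(1-x)\le1-\theta$. So the left side is at least $\theta(x+z)$. ∎

Fix the seed, so that each player's index is a function of its past observations. Put $\omega=0$ if $g_1=g_2$, and $\omega=1$ otherwise. The law $\mathbb P_\omega$ of the two observation histories $(Y^1_t,Y^2_t)$ depends on the indexings only through $\omega$.

Players with indices $a,a'$ share an arm exactly when $a=\tau^\omega(a')$. They then make equal observations, and otherwise they make independent ones. We call this transition a *true step*.

**The ring.** Take a cycle of $n\ge6$ vertices, with $n\equiv2\pmod4$. Its vertices are alternately copies of player 1 and player 2. Mark $n/2$ edges with $\omega=1$ and the others with $\omega=0$. The number of edges marked 1 is odd.

In each slot, every vertex selects an index from its own history. An edge is *tight* if its ends share an arm according to its mark, and *loose* otherwise. Within a connected component of tight edges, all selected indices have the same reward law. We draw one value from this law for each component, independently, and append it to the histories of all vertices in the component.

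Every tight edge makes a true step. If there are at least two loose edges, each of them joins two different components and also makes a true step.

Call the slot *forced* if there is exactly one loose edge. In a forced slot all indices lie in $\{1,2\}$. Otherwise the tight edges would make all indices equal to a single index above 2, and the remaining edge would be tight. The ends of the loose edge then receive one common draw from $\nu$ in place of two independent draws.

For an edge $e$, let $(U_t,V_t)$ be the histories of its player 1 end and its player 2 end. Let $d_t(e)$ count the slots up to $t$ in which $e$ was the only loose edge.

**Lemma 2.** *Let $e$ have mark $\omega$. For all $\{0,1\}$-valued $\phi,\psi$ and all sets $\mathcal A$ of pairs of histories,*
$$\mathbb P_\omega[\phi(Y^1_t)\ne\psi(Y^2_t)]\ge\mathbb E\big[\theta^{d_t(e)}\mathbf 1\{\phi(U_t)\ne\psi(V_t)\}\big], \tag{3}$$
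$$\mathbb P_\omega[(Y^1_t,Y^2_t)\in\mathcal A]\ge\Pr[d_t(e)=0,\ (U_t,V_t)\in\mathcal A]. \tag{4}$$

*Proof.* Both are equalities at $t=0$, and we use induction. The past of the ring determines $d_t(e)$. While this count is zero, the edge makes true steps, which gives (4).

For (3), take $g_1=\mathrm{id}$ and $g_2=\tau^\omega$. For a vector $x$ of arm states, let $\phi^x(h)=\phi(h,x_j)$, where $j$ is the arm that player 1 plays after history $h$. Define $\psi^x$ in the same way for player 2.

The state vector in slot $t$ is independent of the past. Apply the induction hypothesis to $\phi^x,\psi^x$ and average over $x$. This gives
$$\mathbb P_\omega[\phi(Y^1_t)\ne\psi(Y^2_t)]\ge\mathbb E\big[\theta^{d_{t-1}(e)}\,p(U_{t-1},V_{t-1})\big],$$
where $p(h,h')$ is the probability that $\phi\ne\psi$ after a true step from $(h,h')$.

Now condition on the past of the ring. If $e$ makes a true step, the probability of $\phi(U_t)\ne\psi(V_t)$ equals $p$. If $e$ is the only loose edge, this probability is at most $p/\theta$ by Lemma 1, and $d_t(e)=d_{t-1}(e)+1$. This proves (3). ∎

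Let $K$ be the number of forced slots up to time $t$. In the actual game, with uniform $\omega$, let $C$ be the number of slots with a collision.

**Small regret requires many forced slots.** Call an edge *violated* in a slot if $a+a'+\omega$ is even. The sum of $a+a'+\omega$ over all edges is odd, and the number of edges is even. So some edge is violated in every slot.

A violation in slot $u$ is a disagreement between the bits $a \bmod 2$ and $(a'+\omega+1)\bmod 2$. These are functions of the two histories at time $u-1$. In the actual game, a violation makes the slot imperfect. Summing (3) over edges and slots, and using $d_u(e)\le K$, we get
$$n\,\mathbb EQ\ge t\,\mathbb E\theta^K. \tag{5}$$

**Forced slots require collisions.** Let $1\le\kappa<n$ be an integer. In each of the first $\kappa$ forced slots, at least $n-\kappa$ edges are tight and have never been the only loose edge. Apply (4) at time $u-1$ to the pairs of histories that lead to a collision in slot $u$. Summing over edges and slots gives
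$$n\,\mathbb EC\ge\kappa(n-\kappa)\Pr[K\ge\kappa].$$

Markov's inequality gives $\Pr[K<\kappa]\le\theta^{-\kappa}\mathbb E\theta^K$. With (5), this yields
$$\mathbb EC\ge\kappa\Big(1-\frac\kappa n\Big)\Big(1-\frac{n\,\theta^{-\kappa}\,\mathbb EQ}{t}\Big). \tag{6}$$
This inequality is affine in $\mathbb EC$ and $\mathbb EQ$, so it survives averaging over the seed.

Let $t$ be large. We may assume $\bar r_\Phi(t)\le\ln^2t$, so that $\mathbb EQ\le\gamma^{-1}\ln^2t$ by (1). Choose
$$n=\ln^2t+O(1),\qquad \kappa=\lfloor(\ln t-5\ln\ln t)/H\rfloor .$$
Both brackets in (6) are then $1-O(1/\ln t)$, so $\mathbb EC\ge\kappa-O(1)$. Finally, $\bar r_\Phi(t)\ge2\mu\,\mathbb EC$. ∎

## Appendix B. Proof of Corollary 1

Here $H=-\ln(\mu^2+(1-\mu)^2)$.

**Lower bound.** Put $t=\lfloor\Delta^{-2}/\ln^2\Delta\rfloor$, and run the given policy on two Bernoulli$(\mu)$ arms with uniform indexings. On that instance the average regret equals $2\mu\,\mathbb E_0C$. Theorem 1 gives $\mathbb E_0C\ge(1-o(1))\ln t/H$, uniformly over policies.

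Let $Z$ be the number of ones of arm 1 in the first $t$ slots. On the states in these slots, the log-likelihood ratio of the two instances is
$$Z\ln\Big(1+\frac\Delta\mu\Big)+(t-Z)\ln\Big(1-\frac\Delta{1-\mu}\Big)=O\big(\Delta|Z-t\mu|+t\Delta^2\big).$$
This is $o(1)$ when $|Z-t\mu|\le\sqrt{t\ln t}$. By Hoeffding's inequality, that event fails with probability at most $2/t^2$ on the tied instance.

Since $C\le t$, we obtain $\mathbb E_\Delta C\ge(1-o(1))(\mathbb E_0C-2/t)$. Each collision loses at least $2\mu$, and $\ln t=(2+o(1))\ln(1/\Delta)$. The lower bound follows.

**Upper bound.** Run the pointer policy with $F(y)=y$ until $t_0=\lceil\Delta^{-2}\ln^2\Delta\rceil$. Take $\delta$ to be the probability that the two arms show different values, which tends to $1-e^{-H}$. In each slot $u$ that is not a probe, both players add $u$ to their index modulo 2. This does not affect collisions. The argument for (2) bounds the regret up to $t_0$ by $(1+o(1))(2\mu/H)\ln t_0$.

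After $t_0$, group the slots in pairs. Before the pair starting at slot $u$, each player ranks the arms by its first $\lfloor u/3\rfloor$ samples of each. Player 1 plays its better arm first, and player 2 plays its worse arm first. Each then plays its other arm. The required samples exist for small $\Delta$, since the alternation was interrupted only by $O(\ln t_0)$ probes.

A player ranks wrongly with probability at most $2e^{-\lfloor u/3\rfloor\Delta^2/2}$. The sum of these probabilities over $u\ge t_0$ is $O(\Delta^{-2}e^{-(\ln^2\Delta)/6})=o(1)$. ∎

## Appendix C. Proof of Theorem 2

Both upper bounds follow from (2). If $F(y)$ is uniform on $\mathbb Z_M$, we can take $\delta=1/M$. If $F$ is a uniformly random function, we can take $\delta=(1-\sum_y\nu(y)^2)/M$.

For the lower bound, draw the rotations independently and uniformly. Fix the seed and a player $k$, and write $g=g_k$. We use the following notation.

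- $Y_t$ is the observation history of player $k$. Its index $a_t$ is a function of $Y_{t-1}$.
- $Z_t$ consists of the indexings and observation histories of all other players. The set $B_t$ of their arms in slot $t$ is a function of $Z_{t-1}$.

Rotations preserve the reward laws, so $g$ is independent of $Y_t$. For a function $\phi(g,Y_t)$, let $\mathrm{Var}_g\phi$ be its variance over uniform $g$ with $Y_t$ held fixed.

Let $c_t=\Pr[g(a_t)\in B_t\mid g,Y_{t-1}]$ be the conditional probability of a collision. Rotating all indexings and the arms together preserves the joint law, the observations and the collisions. Hence $c_t$ depends only on $Y_{t-1}$.

Fix $\eta\in(0,1)$, and call slot $t$ *charged* if $c_t>1-\eta$. Let $K_t$ count the charged slots up to $t$, and put
$$\lambda=(1-\eta)(1-1/m),\qquad w_t=\eta^2\lambda^{K_t}.$$
The weight $w_t$ is a function of $Y_{t-1}$. The next lemma limits how well the other players can predict player $k$, and the limit weakens only in charged slots.

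**Lemma 3.** *For all real functions $\phi(g,Y_t)$ and $\psi(Z_t)$,*
$$\mathbb E(\phi-\psi)^2\ge\mathbb E[w_t\,\mathrm{Var}_g\phi].$$

*Proof.* At $t=0$ this follows from the independence of $g$ and $Z_0$. For the induction step, define
$$\bar\phi=\sum_y\nu_{a_t}(y)\,\phi(g,Y_{t-1},y),\qquad\phi_y=\phi(g,Y_{t-1},y)-\bar\phi,$$
$$\bar\psi=\mathbb E[\psi\mid Z_{t-1}],\qquad\psi_{j,y}=\mathbb E[\psi\mid Z_{t-1},s_j(t)=y]-\bar\psi .$$
Let $I_j=\mathbf 1\{g(a_t)=j\}$ and $e_{j,y}=\mathbb E(I_j\phi_y-\psi_{j,y})^2$.

Given the past, constants and centered functions of the separate states $s_j(t)$ are mutually orthogonal. Bessel's inequality gives
$$\mathbb E(\phi-\psi)^2\ge\mathbb E(\bar\phi-\bar\psi)^2+\sum_{j,y}\nu_j(y)\,e_{j,y}. \tag{7}$$
By induction, the first term is at least $\mathbb E[w_t\mathrm{Var}_g\bar\phi]$. We have two bounds on the other terms:
$$e_{j,y}\ge\mathbb E[w_{t-1}\mathrm{Var}_g(I_j\phi_y)],\qquad e_{j,y}\ge\mathbb E[(1-c_t)I_j\phi_y^2]. \tag{8}$$
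The first is the induction hypothesis. The second holds because $\psi_{j,y}=0$ when $j\notin B_t$.

If $j\notin\mathcal T$, then $I_j$ does not depend on $g$. The first bound gives
$$e_{j,y}\ge\mathbb E[\mathbf 1\{a_t=j\}\,w_t\mathrm{Var}_g\phi_y].$$

If $a_t\in\mathcal T$, each $j\in\mathcal T$ is played under exactly one of the $m$ rotations. Writing $\mathbb E_g$ for the average over $g$, we have
$$\sum_{j\in\mathcal T}\mathrm{Var}_g(I_j\phi_y)=(1-1/m)\,\mathbb E_g\phi_y^2 .$$
Combine the bounds in (8) with weights $1-\eta$ and $\eta$, and use $\mathbb E_g\phi_y^2\ge\mathrm{Var}_g\phi_y$. This gives
$$\sum_{j\in\mathcal T}e_{j,y}\ge\mathbb E\Big[\mathbf 1\{a_t\in\mathcal T\}\big(\lambda w_{t-1}+\eta(1-c_t)\big)\mathrm{Var}_g\phi_y\Big].$$
In a charged slot, $\lambda w_{t-1}=w_t$. In any other slot, $\eta(1-c_t)\ge\eta^2\ge w_t$. The right side of (7) is therefore at least
$$\mathbb E\Big[w_t\Big(\mathrm{Var}_g\bar\phi+\sum_y\nu_{a_t}(y)\mathrm{Var}_g\phi_y\Big)\Big].$$
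Since $\sum_y\nu_{a_t}(y)\phi_y=0$, this equals $\mathbb E[w_t\mathrm{Var}_g\phi]$. ∎

Fix $i\in\mathcal T$. Apply Lemma 3 at time $u-1$ to
$$\phi=\mathbf 1\{g(a_u)=i\},\qquad\psi=\mathbf 1\{i\notin B_u\}.$$
These agree if slot $u$ is perfect, and $\mathrm{Var}_g\phi\ge\mathbf 1\{a_u\in\mathcal T\}/(2m)$.

Let $n_k$ count the plays of player $k$ in $\mathcal T$ up to time $t$. Summing over $u\le t$ and averaging over the seed, we obtain
$$\mathbb E[w_t\,n_k]\le2m\,\mathbb EQ. \tag{9}$$

It suffices to consider times $t\to\infty$ with $\bar r_\Phi(t)\le\ln^2t$. By (1), (9) and Markov's inequality, the following two events hold with probability $1-o(1)$:

- $Q\le t/(2m)$.
- Every player with $n_k\ge t/(2M)$ has $w_t<t^{\eta-1}$.

The first event gives $\sum_kn_k\ge m(t-Q)\ge(m-\tfrac12)t$, so at least $m$ players have $n_k\ge t/(2M)$. By the second event, each of them has
$$K_t\ge\frac{(1-\eta)\ln t-2\ln(1/\eta)}{\ln(1/\lambda)}.$$

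A player's expected number of collisions is $\mathbb E\sum_{u\le t}c_u\ge(1-\eta)\mathbb EK_t$. Each colliding player accounts for a loss of at least $\mu_M$. Hence
$$\bar r_\Phi(t)\ge(1-o(1))\frac{(1-\eta)^2\,m\,\mu_M}{\ln(1/\lambda)}\ln t .$$
Letting $\eta\to0$ proves the first lower bound. The second follows from $\ln\frac m{m-1}\le\frac1{m-1}$. ∎

## Appendix D. Proof of Theorem 3

**Lemma 4.** *For $|J|=m$, Align$(J)$ permutes only the entries in $J$ and lasts a fixed number $\ell_m\le bm^84^m$ of slots. Suppose that $b\ge b_0$ and that two players start it together, with the same set of best arms at the positions $J$. Then, given any past:*

1. *If they hold these arms in the same order, they also end in the same order.*
2. *In any case, they end in the same order with probability at least $1-1/e$.*

*Proof.* Players who hold the arms in the same order see the same states and apply the same permutations. This proves the first claim.

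We prove the second claim by induction on $m$. The case $m=1$ is trivial. Suppose that the orders differ at the start of a round.

At some position of Scramble$(J)$, the two players then play different arms during the same $b$ slots. Given the past and the initial states, the two trajectories are independent. No trajectory has probability above $1/2$, so they differ with probability at least $1/2$. Both arms are played throughout these slots, so the passive dynamics and the other players have no effect on this bound.

If the observations differ, the two permutations are independent and uniform. The players then hold equal sets of arms on $J_1$, and hence on $J_2$, with probability $\binom m{|J_1|}^{-1}$. In that case both recursive calls succeed with probability at least $1/4$.

So a round succeeds with conditional probability at least $1/\rho$, where $\rho=8\binom m{|J_1|}$ is the number of rounds. Success persists by the first claim. The failure probability is at most $(1-1/\rho)^\rho\le1/e$.

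For the length, we have $\ell_1=0$ and
$$\ell_m=\rho\,\big(bm+\ell_{\lfloor m/2\rfloor}+\ell_{\lceil m/2\rceil}\big).$$
Put $h=\lceil m/2\rceil$. For $m\ge2$ we have $\rho\le2^{m+2}$, $m\le4^h\le2^{m+1}$ and $h\le2m/3$. Induction gives
$$\ell_m\le2^{m+2}\cdot3bh^84^h\le24(2/3)^8\,bm^84^m\le bm^84^m. \qquad ∎$$

Consider $\ell$ consecutive plays of arm $j$, with states $s_1,\dots,s_\ell$ and next state $s_{\ell+1}$. The Poisson equation gives
$$\sum_{i\le\ell}(s_i-\mu_j)=v_j(s_1)-v_j(s_{\ell+1})+\sum_{i\le\ell}\big(v_j(s_{i+1})-(P_jv_j)(s_i)\big). \tag{10}$$
The boundary term is at most $A$ in absolute value. The last sum is a martingale, and each increment lies, given the past, in an interval of length $A$.

Take $\ell=D2^n$, which is at least $4A/\gamma$. By the Azuma–Hoeffding inequality, the sample mean deviates from $\mu_j$ by $\gamma/2$ or more with probability at most
$$2e^{-\ell\gamma^2/(8A^2)}\le2e^{-2^n}.$$
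So in cycle $n$ every player lists exactly the $M$ best arms, except with probability $2MNe^{-2^n}$.

Given this event, Lemma 4 shows that each player ends the alignment epoch in the same order as player 1, except with probability $e^{-2^n}$. All exploitation slots of the cycle are therefore perfect, except with probability $3MNe^{-2^n}$.

If they are perfect, (10) bounds the expected loss in any initial part of the exploitation epoch by $MA$. Otherwise each slot loses at most $M$. So each exploitation epoch contributes at most $MA+6M^2N$ to the regret. The other two epochs of cycle $n$ contribute at most $M(ND+\ell_M)2^n$.

If slot $t\ge3$ lies in cycle $n$, then $2^n\le2\ln t$. Summing over the cycles up to $n$ proves the stated bound.

With growing parameters, the conditions on $D$ and $b$ hold from some cycle on, and the earlier cycles cost a constant. Up to time $t\ge3$, both parameters are at most $\lceil f(t)\rceil$. The same sum is then $O(f(t)\ln t)$. ∎
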